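\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\loc}{{\rm loc}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{Sharp regularity thresholds for the small-time controllability of Schr\"odinger equations with magnetic drift}
\author{Claude}
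\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how singular the magnetic drift of a bilinear Schr\"odinger equation on $\R^d$ or $\T^d$ can be without destroying small-time approximate controllability. We treat three explicit finite families of control potentials, with a locally integrable electric drift whose negative part satisfies a form bound. Controllability, so far studied for $C^1$ magnetic potentials, holds (i) for every locally square integrable magnetic potential, and (ii) for every locally integrable one whose field is a locally finite measure. For $d\geq2$ both conditions are sharp: just beyond them we construct magnetic walls that no control can cross. More generally, whenever the energy form is densely defined, a state is approximately reachable in small time if and only if it gives the same probability as the initial state to every region that is invariant under the uncontrolled dynamics.
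\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{The model}
Let $M$ be $\R^d$ or $\T^d=\R^d/2\pi\Z^d$. This article concerns the control system
\begin{equation}\label{eq:schro}
\begin{cases}
i\partial_t\psi=\Big(-\Delta_A+V(x)+\sum_{j=1}^m u_j(t)W_j(x)\Big)\psi, & (t,x)\in(0,T)\times M,\\
\psi(0,\cdot)=\psi_0.
\end{cases}
\end{equation}
Here $\nabla_A=\nabla-iA$ and $\Delta_A=\nabla_A\cdot\nabla_A$, the control $u$ is real and piecewise constant, and $\psi_0$ lies in the unit sphere $\cS$ of $L^2=L^2(M,\C)$. The magnetic field is the distribution $B_{jk}=\partial_jA_k-\partial_kA_j$. Throughout, the control potentials $W_1,\dots,W_m$ form one of the three families
\begin{align}
&\sin(b_j\cdot x),\ \cos(b_j\cdot x),\quad j=1,\dots,d, && M=\T^d,\label{eq:torus}\\
&x_1,\ \dots,\ x_d,\ e^{-|x|^2/2}, && M=\R^d,\label{eq:linear}\\
&|x|^2,\ \ W_*(x):=(x_1+x_1x_2+\dots+x_1^{d-1}x_d)\,e^{-|x|^2/2}, && M=\R^d,\label{eq:quadratic}
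\end{align}
where $b_j=e_j$ for $j<d$ and $b_d=(1,\dots,1)$.

The drift may be very singular. We fix an open set $\Omega\subset M$ with negligible complement (the main case is $\Omega=M$) and potentials
$$A\in L^1_\loc(\Omega,\R^d),\qquad V\in L^1_\loc(\Omega,\R).$$
Smooth functions may have infinite energy, so the test functions are taken in
$$\cD:=\{\psi\in L^\infty(M,\C)\ ;\ \psi\text{ has compact support in }\Omega,\ \nabla\psi-iA\psi\in L^2\}.$$
The gradient is distributional, and this definition is gauge covariant. We use two hypotheses.
\begin{itemize}
\item[(H1)] $\cD$ is dense in $L^2$.
\item[(H2)] There are $\kappa\in[0,1)$ and $c\geq1$ such that, with $\nu:=c(1+|x|^2)$ on $\R^d$ and $\nu:=c$ on $\T^d$,
$$\int V_-|\phi|^2\leq\kappa\int|\nabla\phi|^2+\int\nu|\phi|^2,\qquad\forall\phi\in C^\infty_c(M).$$
\end{itemize}
Hypothesis (H1) only says that the energy form is densely defined. It holds, for instance, if $A\in L^2_\loc(\Omega)$, whatever the growth of $A$ near $M\setminus\Omega$. Hypothesis (H2) covers potentials $V\geq-a|x|^2-b$, as well as attractive Coulomb singularities in $\R^3$.

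Under (H1) and (H2), the energy form defines a self-adjoint Hamiltonian $H(u)$ for each $u\in\R^m$ (Section~\ref{sec:notions}). This gives a solution $\psi(t;u,\psi_0)\in\cS$ of \eqref{eq:schro}. It is the usual one when $\Omega=M$, $A\in C^1$ and $V\geq -a|x|^2-b$ is locally bounded.

\begin{definition}
A state $\psi_1\in\cS$ is \textbf{approximately reachable} from $\psi_0\in\cS$ if, for each $\varepsilon>0$, one has $\|\psi(T;u,\psi_0)-e^{i\theta}\psi_1\|_{L^2}<\varepsilon$ for some $T\geq0$, some $\theta\in\R$ and some control $u$. It is \textbf{small-time approximately reachable} if one can also require $T\leq\varepsilon$. The system is \textbf{(small-time) approximately controllable} if the corresponding property holds for all $\psi_0,\psi_1\in\cS$.

A measurable set $E\subset M$ is \textbf{invariant} if multiplication by $\one_E$ commutes with the uncontrolled propagator at all times.
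\end{definition}

\subsection{Bibliographic comments}
Approximate controllability of \eqref{eq:schro} may require a positive time, even with unbounded controls, as shown by K.~Beauchard, J.-M.~Coron and H.~Teismann \cite{BCT}. In the opposite direction, A.~Duca and V.~Nersesyan \cite{DN} found that the phase of the wavefunction can be changed arbitrarily fast with the potentials \eqref{eq:torus}. A.~Duca and E.~Pozzoli \cite{DP} obtained an analogue on $\R^d$.

For $A=0$, small-time approximate controllability was proved by K.~Beauchard and E.~Pozzoli. They used first a quadratic and a generic bounded control potential \cite{BP1}, and then the families \eqref{eq:torus} and \eqref{eq:linear}, with $V\in L^\infty(\T^d)$ and $V\in L^2_\loc(\R^d)$ respectively \cite{BP2}. Later work includes the case of compact normal homogeneous spaces, by H.~Parada \cite{Parada}, and a study of the quadratic brackets behind the method \cite{BP3}.

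The closest result to ours is due to E.~Pozzoli \cite{P}. It gives small-time approximate controllability for \eqref{eq:torus} and \eqref{eq:linear} when $A\in C^1$ and $V\geq-a|x|^2-b$ is locally bounded. The same paper treats the control potentials $|x|^2$ and $W$, for a dense set of $W\in L^\infty$, when $A\in C^1$ is tangent to the spheres centred at the origin. The guiding idea of \cite{P} is that the magnetic terms are harmless because they have lower order than the Laplacian. Our purpose is to find where this idea stops being valid. We know of no earlier small-time controllability result for singular magnetic drifts.

Singular magnetic operators have a long history outside control theory. The condition $A\in L^2_\loc$ is the standard one for quadratic forms \cite{Simon,LS}. L.~Erd\H{o}s and V.~Vougalter \cite{EV} studied planar Pauli operators whose field is a measure. Y.~Colin de Verdi\`ere and F.~Truc \cite{CT} showed that a field which blows up like the inverse square of the distance to a boundary can confine a particle. The walls built below are much weaker, because we only need them to confine states of finite energy.

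\subsection{Results}

\subsubsection{Reachable states for a singular drift}
Our first result describes the approximately reachable states. It shows that waiting never helps, and that conservation of probability in invariant sets is the only obstruction.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and let the control potentials be \eqref{eq:torus}, \eqref{eq:linear} or \eqref{eq:quadratic}. For $\psi_0,\psi_1\in\cS$, the following are equivalent:
\begin{itemize}
\item[(a)] $\psi_1$ is small-time approximately reachable from $\psi_0$;
\item[(b)] $\psi_1$ is approximately reachable from $\psi_0$;
\item[(c)] $\int_E|\psi_0|^2=\int_E|\psi_1|^2$ for every invariant set $E$.
\end{itemize}
In particular, \eqref{eq:schro} is small-time approximately controllable if and only if every invariant set is negligible or has negligible complement.
\end{theorem}

\subsubsection{The thresholds for the potential and for the field}

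\begin{theorem}\label{thm:positive}
Let $\Omega=M$, let $V\in L^1_\loc(M)$ satisfy {\rm(H2)}, and let $A\in L^1_\loc(M,\R^d)$. Assume that each $B_{jk}$ is the sum of a locally finite measure and an element of $H^{-1}_\loc(M)$. This is the case if $A\in L^2_\loc$, or if $B\in L^1_\loc$. Then {\rm(H1)} holds, and \eqref{eq:schro} is small-time approximately controllable with each of the families \eqref{eq:torus}, \eqref{eq:linear}, \eqref{eq:quadratic}.
\end{theorem}

For \eqref{eq:torus} and \eqref{eq:linear}, this contains the controllability theorems of \cite{BP2,P}. For \eqref{eq:quadratic} it needs no tangency condition on $A$, but it concerns one explicit $W$ instead of a dense set.

The theorem applies to Aharonov--Bohm solenoids, and even to a dense set of solenoids in $\R^2$ with absolutely summable fluxes. In that example $A$ is square integrable on no open set, and no nonzero smooth function has finite energy.

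The next result shows that neither condition can be relaxed.

\begin{theorem}\label{thm:walls}
Let $d\geq2$ and $\Omega=M$. In each case below there is $A\in L^1(\T^d,\R^d)$ with the stated property such that {\rm(H1)} holds and the slab $\{0<x_1<\pi\}$ is invariant, for every $V\in L^1_\loc(M)$ satisfying {\rm(H2)}. This is true on $\T^d$, and on $\R^d$ for the periodic extension of $A$. In particular, \eqref{eq:schro} is not approximately controllable, even in large time.
\begin{enumerate}
\item Given any $g\in L^1(\T^d)\setminus L^2(\T^d)$: ${\rm div}A=0$, and $|A|$ has the same distribution function as $|g|$.
\item Given any sequence $\alpha_n\in(0,\frac12]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$: the field consists of parallel solenoids, one pair of fluxes $\pm2\pi\alpha_n$ for each $n$.
\item $A$ is smooth outside $\{x_1\in\pi\Z\}$, $A\in L^{2,\infty}(\T^d)$, and the pointwise derivatives of $A$, hence the pointwise field, belong to $L^{1,\infty}(\T^d)$.
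\end{enumerate}
\end{theorem}

By Item 1, among conditions on the distribution function of an integrable potential on $\T^d$, square integrability is the weakest one that ensures controllability. For example, with
$$A(x)=|\sin x_1|^{-\gamma}e_2,\qquad 0<\gamma<1,$$
the system is small-time approximately controllable if $\gamma<\frac12$, and is not approximately controllable if $\gamma\geq\frac12$. Item 2 shows that summability is the exact condition on the fluxes of weak solenoids in arbitrary position. Item 3 shows that the two weak-type conditions do not suffice, even together.

\subsubsection{Other boundary conditions on the singular set}
A singular drift usually has many self-adjoint realisations. Examples are point interactions at a solenoid, and $\delta$, $\delta'$ or nonlocal couplings across a hypersurface. On the torus, our criterion holds for all those that are bounded below.

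\begin{theorem}\label{thm:extensions}
Let $M=\T^d$, with the control potentials \eqref{eq:torus}. Let $A\in L^2_\loc(\Omega)$ and assume {\rm(H2)}. Let $D_0$ be the set of elements of $D(H(0))$ with compact support in $\Omega$. Replace the drift $H(0)$ by any self-adjoint extension $\widetilde H$ of $H(0)|_{D_0}$ that is bounded below. Then {\rm(a)}, {\rm(b)} and {\rm(c)} are still equivalent, invariant sets being those of $e^{-it\widetilde H}$. If $\Omega$ is connected, the system is small-time approximately controllable for every such $\widetilde H$.
\end{theorem}

The proofs in \cite{BP2,P} transport the density along smooth flows, and take limits of generators on $C^\infty_c$. These tools are not available here, and we argue by duality. If a state is not reachable in small time, a Lipschitz function on $L^2$ separates it from $\psi_0$ and increases at most at unit speed along all trajectories. Because the dynamics is unitary, the regularisation of J.-M.~Lasry and P.-L.~Lions \cite{LL} turns it into a $C^{1,1}$ function $F$ with the same properties. (See \cite{Bernard} for a related regularisation of subsolutions of Hamilton--Jacobi equations.)

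A dual form of the saturation arguments of \cite{DN,DP} shows that $F$ depends only on $|\psi|$. Its Hamiltonian flow is therefore a change of phase $\psi\mapsto e^{itf}\psi$. The main step exchanges the roles of $F$ and of the energy. Since $F$ grows at most linearly along the Schr\"odinger flow, the energy grows at most linearly along the flow of $F$. But for a generic $\psi$ the kinetic energy of $e^{itf}\psi$ grows quadratically, unless the level sets of $f$ are invariant. The argument is not constructive and gives no bound on the controls.

\subsection{Structure of the article}
Section~\ref{sec:notions} defines the Hamiltonians and characterises invariant sets. The walls of Theorem~\ref{thm:walls} are built in Section~\ref{sec:walls}. Section~\ref{sec:barrier} constructs the function $F$. Sections~\ref{sec:main}, \ref{sec:positive} and \ref{sec:extensions} contain the proofs of Theorems~\ref{thm:main}, \ref{thm:positive} and \ref{thm:extensions}.

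%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Some preliminary notions}\label{sec:notions}

We write $\|\cdot\|$ and $\la\cdot,\cdot\ra$ for the norm and the Hermitian product of $L^2$, antilinear on the left. We set $(\cdot,\cdot):=\Re\la\cdot,\cdot\ra$. In this section (H1) and (H2) are assumed.

Elements of $\cD$ belong to $W^{1,1}\cap L^\infty(M)$. They therefore satisfy the diamagnetic inequality $|\nabla|\psi||\leq|\nabla_A\psi|$ and the product rule
\begin{equation}\label{eq:product}
\nabla(\bar\psi\phi)=\overline{\nabla_A\psi}\,\phi+\bar\psi\,\nabla_A\phi .
\end{equation}
By integration, the components of $\nabla_A$ are skew-symmetric on $\cD$, hence closable by (H1). Set
$$q(\psi):=\|\nabla_A\psi\|^2+\int(V+2\nu)|\psi|^2,\qquad \|\psi\|_Q^2:=\|\nabla_A\psi\|^2+\int(|V|+\nu)|\psi|^2 .$$
By Fatou's lemma, (H2) extends to compactly supported $H^1$ functions. Applying it to $|\psi|$ gives
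$$q(\psi)\geq(1-\kappa)\|\nabla_A\psi\|^2+\int(V_++\nu)|\psi|^2,$$
and shows that $q$ is equivalent to $\|\cdot\|_Q^2$. So $q$ is closable. We denote by $Q\subset L^2$ the domain of its closure, which is a separable Hilbert space, and by $N\geq1$ the associated self-adjoint operator. We extend $\nabla_A$ to $Q$ by continuity. Then \eqref{eq:product} holds in $W^{1,1}(M)$ for all $\psi,\phi\in Q$. Let $D_c$ be the set of elements of $D(N)$ with compact support in $M$.

\begin{lemma}\label{lem:calculus}
\begin{enumerate}
\item If $\psi\in Q$, then $\nabla_A\psi=0$ a.e.\ on $\{\psi=0\}$.
\item Let $\psi\in Q$. Assume either that $h\in C^\infty\cap W^{1,\infty}$, or that $h\in H^1\cap L^\infty$ and $\psi\in L^\infty$. Then $h\psi\in Q$ and $\nabla_A(h\psi)=h\nabla_A\psi+\psi\nabla h$.
\item $D_c$ is a core for $N$. If $\psi\in D_c$ and $h\in C^\infty(M,\C)$, then $h\psi\in D_c$ and
\begin{equation}\label{eq:leibniz}
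N(h\psi)=hN\psi-2\nabla h\cdot\nabla_A\psi-(\Delta h)\psi .
\end{equation}
\item For each $u\in\R^m$, the operator $N-2\nu+\sum_ju_jW_j$ is essentially self-adjoint on $D_c$.
\end{enumerate}
\end{lemma}

The Hamiltonian $H(u)$ is by definition the closure of the operator in Item 4. It does not depend on the choice of the constant $c$ in (H2).

\begin{proof}
\emph{1.} For $\phi\in\cD$, the gradient of the $W^{1,1}$ function $\bar\phi\psi$ vanishes a.e.\ on $\{\psi=0\}$. By \eqref{eq:product}, so does $\bar\phi\,\nabla_A\psi$. We conclude by (H1).

\step{2.} The first case is clear for $\psi\in\cD$ and follows by density. In the second case, let $h_n$ be mollifications of $h$. They are uniformly bounded and converge to $h$ in $H^1$ and a.e. By the first case and dominated convergence, $(h_n\psi)$ is a Cauchy sequence in $Q$, and the formula passes to the limit.

\step{3.} Let first $h\in C^\infty\cap W^{2,\infty}$ and $\psi\in D(N)$. For $\phi\in Q$, Item 2 and \eqref{eq:product} give
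$$q(\phi,h\psi)-q(\bar h\phi,\psi)=\int\nabla h\cdot\big(\nabla(\bar\phi\psi)-2\bar\phi\nabla_A\psi\big)=-\la\phi,(\Delta h)\psi+2\nabla h\cdot\nabla_A\psi\ra .$$
Hence $h\psi\in D(N)$ and \eqref{eq:leibniz} holds. Cut-off functions $h=\chi(\cdot/R)$ with $R\to\infty$ show that $D_c$ is a core. If $\psi\in D_c$ and $\chi=1$ near its support, \eqref{eq:leibniz} gives $N\psi=\chi N\psi$. A general smooth $h$ can thus be replaced by $\chi h$.

\step{4.} On $\T^d$ the perturbation $P:=-2\nu+\sum u_jW_j$ is bounded. On $\R^d$ we follow W.~Faris and R.~Lavine \cite{FL}. We have $|P|\leq C\nu$ and $|\nabla P|\leq C\sqrt\nu$. For $\psi\in D_c$,
$$(N\psi,\nu\psi)=q(\sqrt\nu\,\psi)-\|\psi\nabla\sqrt\nu\|^2\geq\|\nu\psi\|^2-c\|\psi\|^2,$$
so that $\|(N+P)\psi\|\leq C\|N\psi\|$. Moreover,
$$|\Im\la(N+P)\psi,N\psi\ra|=\Big|\Im\int\bar\psi\,\nabla P\cdot\nabla_A\psi\Big|\leq Cq(\psi).$$
By Nelson's commutator theorem \cite[Theorem X.37]{RS}, a symmetric operator that satisfies these two bounds on a core of $N$ is essentially self-adjoint there.
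\end{proof}

Invariant sets are described by the real algebra
$$\cI:=\{f\in L^\infty(M,\R)\ ;\ f\psi\in Q\text{ and }\nabla_A(f\psi)=f\nabla_A\psi\text{ for all }\psi\in Q\}.$$

\begin{lemma}\label{lem:invariant}
\begin{enumerate}
\item Every $f\in\cI$ commutes with $N$ and with all the propagators $e^{-itH(u)}$.
\item A measurable set $E$ is invariant $\iff\one_EQ\subset Q\iff\one_E\in\cI$.
\item $\cI$ is closed under weak-$*$ limits of bounded sequences. If $f\in\cI$ and $s\in\R$, then $\{f>s\}$ is invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1.} We have $q(f\phi,\psi)=q(\phi,f\psi)$ on $Q$, so $f$ preserves $D(N)$ and commutes with $N$. It then preserves the core $D_c$ of $H(u)$ and commutes with $H(u)$.

\step{2.} If $\one_EQ\subset Q$, apply Lemma~\ref{lem:calculus}.1 to $\one_E\psi$ and to $\psi-\one_E\psi$. This gives $\one_E\in\cI$, which implies invariance by Item 1. If $E$ is invariant, then $\la N\phi,\one_E\psi\ra=\la\phi,\one_EN\psi\ra$ on $D_c$, because $N=H(0)+2\nu$ there. As $D_c$ is a core, $\one_E$ commutes with $N$, and so preserves $Q=D(N^{1/2})$.

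\step{3.} Let $f_n\in\cI$ be bounded, with weak-$*$ limit $f$. For $\psi\in Q$, the sequence $(f_n\psi)$ is bounded in $Q$, so it converges weakly in $Q$ to $f\psi$. Hence $f\in\cI$. If $f\in\cI$, then $\one_{\{f>s\}}$ is a bounded pointwise limit of polynomials in $f$, so it belongs to $\cI$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:walls}}\label{sec:walls}

The potentials below are locally bounded outside a closed negligible set, so (H1) holds. It is enough to prove that
\begin{equation}\label{eq:trace}
\text{every $\psi\in\cD\subset W^{1,1}$ has zero trace on $\{x_1=0\}$ and on $\{x_1=\pi\}$.}
\end{equation}
Indeed, let $E=\{0<x_1<\pi\}$. By \eqref{eq:trace}, $\nabla(\one_E\psi)=\one_E\nabla\psi$. Thus $\one_E\psi\in\cD$ and $\|\one_E\psi\|_Q\leq\|\psi\|_Q$. By density $\one_EQ\subset Q$, and $E$ is invariant by Lemma~\ref{lem:invariant}.

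\subsection{A potential which is not square integrable}
The mechanism in Item 1 is the impenetrability of non-integrable barriers in dimension one \cite{Andrews}, here the barrier $|A|^2$.

Let $a\geq0$ be even, $\pi$-periodic and nonincreasing on $(0,\pi/2)$, and such that $x\mapsto a(x_1)$ has the same distribution function as $|g|$ on $\T^d$. Then $a$ is integrable and locally bounded outside $\pi\Z$. It is not square integrable near $0$, nor near $\pi$. Set $A:=a(x_1)e_2$.

Let $\psi\in\cD$, and let $\zeta$ be a test function of $x'=(x_2,\dots,x_d)$. The function $z(x_1):=\int\psi\zeta\,dx'$ is continuous, and
$$-ia(x_1)z(x_1)=\int\big(\zeta\,(\partial_2-iA_2)\psi+\psi\,\partial_2\zeta\big)\,dx'$$
is square integrable in $x_1$. Hence $z(0)=z(\pi)=0$. Since $\zeta$ is arbitrary, \eqref{eq:trace} follows.

\subsection{Rows of solenoids}
For Items 2 and 3 we use rows of small obstacles, as in the theory of perforated domains \cite{RT}, and the circle inequality of A.~Laptev and T.~Weidl \cite{LW}. We take $d=2$. For $d>2$, one uses the same potential in the variables $(x_1,x_2)$ and integrates \eqref{eq:row} below in the other variables.

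\step{Step 1: We prove an inequality on the unit square $K=(0,1)^2$.}
Let $(s,\vartheta)$ be polar coordinates centred at $p=(\frac12,\frac12)$, and let $p'=(\frac78,\frac12)$. We use two kinds of potentials $\mathsf a$, both compactly supported in $K$. To each we attach a number $\Lambda\geq1$.
\begin{itemize}
\item[(i)] Identify $\R^2$ with $\C$, and fix $\chi\in C^\infty_c(K,\R)$ equal to $1$ near the segment $[p,p']$. Let $\mathsf a_0$ be the gradient of $\chi\,{\rm Arg}\frac{x-p}{x-p'}$, computed outside this segment. It is integrable, it extends smoothly outside $\{p,p'\}$, and its curl is $2\pi(\delta_p-\delta_{p'})$. For $\alpha\in(0,\frac12]$, set $\mathsf a:=\alpha\mathsf a_0$ and $\Lambda:=1/\alpha$.
\item[(ii)] Fix $\eta\in C^\infty_c((0,1),\R)$ equal to $1$ on $[\frac14,\frac12]$. For $0<\delta\leq\frac14$, set $\mathsf a:=\frac12\eta(s/\delta)\nabla\vartheta$, $\alpha:=\frac12$ and $\Lambda:=\log(1/\delta)$.
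\end{itemize}
We claim that, with a constant $C$ independent of $\alpha$ and $\delta$,
\begin{equation}\label{eq:cell}
\int_{\partial K}|\phi|^2\leq C\Lambda\,\mathcal E,\qquad\text{where }\mathcal E:=\int_K|\nabla_{\mathsf a}\phi|^2,\qquad\forall\phi\in W^{1,1}\cap L^\infty(K).
\end{equation}
We may assume $\mathcal E<\infty$. Let $y(s):=\big(\int_0^{2\pi}|\phi(s,\vartheta)|^2d\vartheta\big)^{1/2}$. Since $|\nabla|\phi||\leq|\nabla_{\mathsf a}\phi|$, we have
\begin{equation}\label{eq:radial}
\int_0^{1/4}y'(s)^2s\,ds\leq\mathcal E,\qquad\int_{\partial K}|\phi|^2\leq C\big(y(\tfrac14)^2+\mathcal E\big),
\end{equation}
the second bound by the Poincar\'e and trace inequalities for $|\phi|$.

Let $J=(0,\frac14)$ in case (i), and $J=(\frac\delta4,\frac\delta2)$ in case (ii). On a circle of radius $s\in J$ centred at $p$, the circulation of $\mathsf a$ is $2\pi\alpha$. The magnetic Laplacian of this circle has the eigenvalues $(k-\alpha)^2/s^2\geq\alpha^2/s^2$, $k\in\Z$. Therefore
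\begin{equation}\label{eq:angular}
\alpha^2\int_Jy(s)^2\,\frac{ds}s\leq\mathcal E .
\end{equation}
In case (i), this forces $\liminf_{s\to0}y(s)=0$. Hence $y(\frac14)^2\leq2\int_J|yy'|\leq2\mathcal E/\alpha$. In case (ii), \eqref{eq:angular} gives $s_0\in J$ with $y(s_0)^2\leq C\mathcal E$, and \eqref{eq:radial} gives $|y(\frac14)-y(s_0)|^2\leq\mathcal E\log(1/\delta)$. In both cases \eqref{eq:cell} follows.

\step{Step 2: We arrange the squares in rows.}
For $k\geq1$, let $c_k=2^{-k}$ if $k$ is even, and $c_k=\pi+2^{-k}$ if $k$ is odd. The strips $S_k=\{c_k\leq x_1\leq c_k+2^{-k}\}$ are disjoint. Suppose that we are given disjoint finite index sets $I_k$ and, for each $n\in I_k$, a pair $(\mathsf a_n,\Lambda_n)$ as in Step 1 and a length $\ell_n\leq2^{-k}$, such that
\begin{equation}\label{eq:conditions}
\sum_{n\in I_k}\ell_n=2\pi,\qquad\sup_n\ell_n\Lambda_n<\infty,\qquad\sum_n\ell_n\|\mathsf a_n\|_{L^1}<\infty .
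\end{equation}
Place in $S_k$ disjoint squares $K_n=x^n+\ell_nK$, $n\in I_k$, whose left sides tile the circle $\{x_1=c_k\}$. Set $A(x):=\ell_n^{-1}\mathsf a_n((x-x^n)/\ell_n)$ on $K_n$, and $A:=0$ elsewhere. Then $A\in L^1(\T^2)$. For $\psi\in\cD$, rescaling \eqref{eq:cell} gives $\int_{\partial K_n}|\psi|^2\leq C\ell_n\Lambda_n\int_{K_n}|\nabla_A\psi|^2$. We sum over the squares of the row, including their periodic copies if $M=\R^2$, and obtain
\begin{equation}\label{eq:row}
\int_{\{x_1=c_k\}}|\psi|^2\leq C\int_{S_k}|\nabla_A\psi|^2\underset{k\to\infty}{\longrightarrow}0 .
\end{equation}
As $|\psi|\in H^1$, the map $t\mapsto\int_{\{x_1=t\}}|\psi|^2$ is continuous. This proves \eqref{eq:trace}.

\step{Step 3: We choose the parameters.}
For Item 2, split the indices into consecutive blocks $I_k$ such that $\sigma_k:=\sum_{n\in I_k}\alpha_n\geq2^k\pi$ and $\alpha_n\leq2^{-k}$ on $I_k$. This is achieved by taking each block long enough. Use (i) with $\alpha=\alpha_n$, and set $\ell_n:=2\pi\alpha_n/\sigma_k\leq 2^{-k}$. Then $\ell_n\Lambda_n\leq1$ and $\sum_n\ell_n\alpha_n\leq2\pi\sum_k2^{-k}$, so \eqref{eq:conditions} holds. The series defining $A$ converges in $L^1$, so the field of $A$ is the sum of the fields of the pairs of solenoids.

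For Item 3, let $I_k=\{2^{k+3},\dots,2^{k+4}-1\}$ and $\ell_n=2\pi\,2^{-k-3}$. Use (ii) with $\delta=2^{-n}$. Then $\ell_n\Lambda_n\leq4\pi$ and $\|\mathsf a_n\|_{L^1}\leq C2^{-n}$, so \eqref{eq:conditions} holds. In $K_n$, the potential $A$ is smooth and supported in a disc of radius $R_n=2^{-n}\ell_n$, where $|A|^2+|\nabla A|\leq CR_n^{-2}$. Since $R_{n+1}\leq R_n/2$, we get for every $\lambda>0$
$$\big|\{|A|^2+|\nabla A|>\lambda\}\big|\leq\sum_{n\,:\,R_n^2<C/\lambda}\pi R_n^2\leq\frac{C'}\lambda .$$
This gives both weak-type bounds. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A barrier which is invariant under phases}\label{sec:barrier}

We regard $L^2$ as a real Hilbert space, and write $F'(\psi)\in L^2$ for the gradient of a function $F:L^2\to\R$. We need the following theorem of Lasry and Lions \cite{LL}. If $G$ is bounded and uniformly continuous on a real Hilbert space, then for each $\varepsilon>0$ the function
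\begin{equation}\label{eq:LL}
G_\varepsilon(\psi):=\sup_\zeta\,\inf_\phi\Big[G(\phi)+\frac1{2\varepsilon}\|\zeta-\phi\|^2-\frac1\varepsilon\|\zeta-\psi\|^2\Big]
\end{equation}
is Fr\'echet differentiable with globally Lipschitz gradient, and $G_\varepsilon\to G$ uniformly as $\varepsilon\to0$.

\begin{proposition}\label{prop:barrier}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $\psi_1$ is not small-time approximately reachable from $\psi_0$. Then there are $L>0$ and a function $F:L^2\to\R$ with $L$-Lipschitz gradient such that $F(\psi_0)\neq F(\psi_1)$ and:
\begin{enumerate}
\item $F(e^{i\varphi}\psi)=F(\psi)$ and $F'(e^{i\varphi}\psi)=e^{i\varphi}F'(\psi)$ for all $\psi\in L^2$ and $\varphi\in L^\infty(M,\R)$;
\item for each $\psi\in L^2$ there is $f\in L^\infty(M,\R)$ with $\|f\|_\infty\leq L$ and $F'(\psi)=f\psi$;
\item $(iF'(\psi),N\psi)\leq1$ for all $\psi\in D(N)$.
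\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: We construct $F$.}
For $\psi\in L^2$, set
$$G(\psi):=\min\Big\{1,\ \inf_{T\geq0,\,u,\,\theta}\big(T+\|\psi-e^{i\theta}\psi(T;u,\psi_0)\|\big)\Big\}.$$
This function is bounded and $1$-Lipschitz, and $G(\psi_0)=0<G(\psi_1)$. Any control can be prolonged by a constant one, and the propagators are isometries. Hence
\begin{equation}\label{eq:slow}
G(e^{i\theta}\psi)=G(\psi),\qquad G(e^{-itH(u)}\psi)\leq G(\psi)+t,\qquad\forall\theta\in\R,\ t\geq0,\ u\in\R^m .
\end{equation}
The map $G\mapsto G_\varepsilon$ in \eqref{eq:LL} preserves inequalities and commutes with the addition of constants. It also satisfies $(G\circ U)_\varepsilon=G_\varepsilon\circ U$ for every unitary $U$. So $G_\varepsilon$ satisfies \eqref{eq:slow} too. We take $F:=G_\varepsilon$, with $\varepsilon$ so small that $F(\psi_0)\neq F(\psi_1)$. Differentiating at $\theta=0$ and $t=0$ gives
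\begin{equation}\label{eq:HJ}
(iF'(\psi),\psi)=0,\qquad(iF'(\psi),H(u)\psi)\leq1,\qquad\forall u\in\R^m,\ \psi\in D(H(u)).
\end{equation}

\step{Step 2: We prove a saturation rule.}
Let $w_\psi:=\Re\big(\overline{iF'(\psi)}\,\psi\big)\in L^1(M)$, and consider the vector space
$$\Phi:=\Big\{\varphi\in C^\infty(M,\R)\ ;\ \int w_\psi\,\varphi=0\text{ for all }\psi\in D_c\Big\}.$$
By \eqref{eq:HJ}, $\Phi$ contains the constants. It contains the $W_j$, because an affine function of $u$ that is bounded above is constant. We claim that
\begin{equation}\label{eq:rule}
\varphi_1,\ \varphi_2,\ |\nabla\varphi_1|^2+|\nabla\varphi_2|^2\in\Phi\quad\Longrightarrow\quad\nabla\varphi_1\cdot\nabla\varphi\in\Phi\ \text{ for all }\varphi\in\Phi .
\end{equation}

Let $\varphi\in\Phi$ and $\psi\in D_c$. The curve $s\mapsto e^{is\varphi}\psi$ stays in $D_c$, so the derivative of $F$ along it vanishes. By density, $F$ is invariant under the unitary operator $e^{is\varphi}$. Hence $F'(e^{is\varphi}\psi)=e^{is\varphi}F'(\psi)$. We apply \eqref{eq:HJ} to $e^{is\varphi}\psi$ and use \eqref{eq:leibniz}:
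$$\Big(iF'(\psi),\ H(0)\psi-is\big(2\nabla\varphi\cdot\nabla_A+\Delta\varphi\big)\psi+s^2|\nabla\varphi|^2\psi\Big)\leq1,\qquad\forall s\in\R .$$
Letting $s\to\infty$, we see that the symmetric form $\beta(\varphi,\varphi'):=\int w_\psi\nabla\varphi\cdot\nabla\varphi'$ is negative semidefinite on $\Phi$. Under the assumption of \eqref{eq:rule}, $\beta(\varphi_1,\varphi_1)+\beta(\varphi_2,\varphi_2)=0$. Thus $\beta(\varphi_1,\varphi_1)=0$, and the Cauchy--Schwarz inequality gives $\beta(\varphi_1,\cdot)=0$ on $\Phi$. This holds for every $\psi\in D_c$, which proves \eqref{eq:rule}.

\step{Step 3: We prove that $w_\psi=0$ for every $\psi\in D_c$.}

For the family \eqref{eq:torus}, let $\Gamma$ be the set of $k\in\Z^d$ such that $\cos(k\cdot x)$ and $\sin(k\cdot x)$ belong to $\Phi$. It is symmetric, and contains $0$ and the $b_j$. By \eqref{eq:rule}, if $k,l\in\Gamma$ and $k\cdot l\neq0$, then $k+l\in\Gamma$. In particular $\Gamma$ is stable under integer multiples. If $k_d\neq0$, we obtain $k$ from $k_db_d$ by adding in turn the nonzero vectors among the $(k_j-k_d)b_j$, $j<d$. The scalar products involved are $(k_j-k_d)k_d\neq0$, so $k\in\Gamma$. If $k_d=0$, we write $k=(k+e_d)+(-e_d)$. Hence $\Gamma=\Z^d$ and $w_\psi=0$.

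For the family \eqref{eq:linear}, put $W=e^{-|x|^2/2}$. By \eqref{eq:rule} with $\varphi_1=x_j$ and $\varphi_2=0$, we have $\partial_j\Phi\subset\Phi$. So $\Phi$ contains every derivative of $W$. As $w_\psi$ has compact support, the function $y\mapsto\int w_\psi(x)W(x+y)\,dx$ is analytic. It vanishes to infinite order at $0$, hence everywhere. Since $\widehat W\neq0$ a.e., this gives $w_\psi=0$.

For the family \eqref{eq:quadratic}, rule \eqref{eq:rule} with $\varphi_1=|x|^2$ and $\varphi_2=0$ shows that $(x\cdot\nabla)^kW_*\in\Phi$ for all $k\geq0$. So the entire function $\lambda\mapsto\int w_\psi(x)W_*(\lambda x)\,dx$ vanishes to infinite order at $\lambda=1$, hence identically. Therefore every homogeneous term $W_*^{[k]}$ of the Taylor series of $W_*$ at $0$ lies in $\Phi$. Since $W_*^{[1]}=x_1$, we get $\partial_1\Phi\subset\Phi$. Thus $\Phi$ contains the linear functions
$$\partial_1^kW_*^{[k+1]}=x\cdot(\partial_1^k\nabla W_*)(0),\qquad k\geq0 .$$
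They span all linear functions, because the components of $\nabla W_*(se_1)=e^{-s^2/2}(1-s^2,s,\dots,s^{d-1})$ are linearly independent analytic functions of $s$. We conclude as for \eqref{eq:linear}, with $W=W_*$.

\step{Step 4: Conclusion.}
The map $\psi\mapsto w_\psi$ is continuous from $L^2$ to $L^1$, so $w_\psi=0$ for all $\psi\in L^2$. Hence $F$ is constant along $s\mapsto e^{is\varphi}\psi$ for each $\varphi\in L^\infty(M,\R)$. This proves Item 1.

Take $\varphi=\pi\one_E$ in Item 1. Since $F'$ is $L$-Lipschitz, $\|\one_EF'(\psi)\|\leq L\|\one_E\psi\|$ for every measurable $E$. Thus $F'(\psi)=f\psi$ with $|f|\leq L$. As $w_\psi=0$, we may take $f$ real. This is Item 2.

Finally, $N=H(0)+2\nu$ on $D_c$ and $w_\psi=0$. So \eqref{eq:HJ} gives Item 3 on $D_c$, and then on $D(N)$ because $D_c$ is a core.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

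\subsection{Growth of the energy under a change of phase}
The first lemma turns Item 3 of Proposition~\ref{prop:barrier} into a bound on the energy. The vector field is not assumed to preserve the form domain. The lemma is close to the monotonicity criteria of nonsmooth analysis \cite{CLSW}, and we give a direct proof.

\begin{lemma}\label{lem:energy}
Let $N\geq0$ be any self-adjoint operator on $L^2$, with form $q$ and form domain $Q$. Let $X:L^2\to L^2$ be $L$-Lipschitz, and let $\gamma\geq0$ satisfy $(X(\phi),N\phi)\leq\gamma$ for all $\phi\in D(N)$. If $\dot\phi_t=X(\phi_t)$ and $\phi_0\in Q$, then
$$\phi_t\in Q\quad\text{and}\quad q(\phi_t)\leq q(\phi_0)+2\gamma t,\qquad\forall t\geq0 .$$
\end{lemma}

\begin{proof}
For $\lambda>0$, set $J_\lambda=(1+\lambda N)^{-1}$, $N_\lambda=NJ_\lambda$ and $e_\lambda(t)=(\phi_t,N_\lambda\phi_t)$. We have $\phi_t-J_\lambda\phi_t=\lambda N_\lambda\phi_t$. Using the hypothesis at $J_\lambda\phi_t\in D(N)$, we get
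\begin{equation}\label{eq:yosida}
e_\lambda'(t)=2\big(X(\phi_t),NJ_\lambda\phi_t\big)\leq2\gamma+2L\lambda\|N_\lambda\phi_t\|^2 .
\end{equation}
Since $\lambda\|N_\lambda\phi_t\|^2\leq e_\lambda(t)$, Gronwall's lemma gives $e_\lambda(t)\leq(q(\phi_0)+2\gamma t)e^{2Lt}$. Letting $\lambda\to0$, we find that $\phi_t\in Q$ and that $q(\phi_t)$ obeys the same bound. If $\mu_t$ is the spectral measure of $\phi_t$, then
$$\lambda\|N_\lambda\phi_t\|^2=\int_0^\infty\frac{\lambda s}{(1+\lambda s)^2}\,s\,d\mu_t(s).$$
This quantity is at most $q(\phi_t)$, and tends to $0$ with $\lambda$. We integrate \eqref{eq:yosida} in time and conclude by dominated convergence.
\end{proof}

The next lemma is where the second order of the drift is used.

\begin{lemma}\label{lem:rigidity}
Let $f\in L^\infty(M,\R)$ and $\psi\in Q$. Assume that $e^{itf}\psi\in Q$ for all $t\geq0$, and that $\|\nabla_A(e^{itf}\psi)\|=o(t)$ as $t\to\infty$. Then $\nabla_A(e^{itf}\psi)=e^{itf}\nabla_A\psi$ for all $t\geq0$.
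\end{lemma}

\begin{proof}
Set $\phi_t=e^{itf}\psi$ and $g_t=e^{-itf}\nabla_A\phi_t-\nabla_A\psi$. By \eqref{eq:product}, for $s,t\geq0$,
$$\nabla\big(\bar\phi_s\phi_{s+t}\big)=e^{itf}\Big(\overline{(\nabla_A\psi+g_s)}\,\psi+\bar\psi\,(\nabla_A\psi+g_{s+t})\Big).$$
The function $\bar\phi_s\phi_{s+t}=e^{itf}|\psi|^2$ does not depend on $s$, and $g_0=0$. Hence $\bar g_s\psi+\bar\psi g_{s+t}=\bar\psi g_t$. For $t=0$ this reads $\bar g_s\psi=-\bar\psi g_s$. It follows that $g_{s+t}=g_s+g_t$ a.e.\ on $\{\psi\neq0\}$. On $\{\psi=0\}$ all three terms vanish, by Lemma~\ref{lem:calculus}.1. Thus $n\|g_t\|=\|g_{nt}\|=o(n)$, and $g_t=0$.
\end{proof}

\subsection{Cyclic states}
Lemma~\ref{lem:rigidity} does not prevent $f$ from jumping across a nodal hypersurface of $\psi$. We therefore need states whose zeros are invisible to the energy. We call $\psi\in Q\cap L^\infty$ \emph{cyclic} if the subspace $\{h\psi\,;\,h\in H^1\cap L^\infty\}$ is dense in $Q$.

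\begin{lemma}\label{lem:cyclic}
Cyclic states are dense in $L^2$.
\end{lemma}

\begin{proof}
Let $\phi_0\in\cD$ and $\delta>0$. Let $(\phi_k)_{k\geq1}\subset\cD$ be dense in $Q$, and choose $r_k>0$ with $\sum_kr_k(\|\phi_k\|_Q+\|\phi_k\|_\infty)\leq\delta$. Let $z_k$ be independent random variables, uniform in the discs $\{|z|\leq r_k\}\subset\C$. Set
$$\psi:=\phi_0+\sum_{k\geq1}z_k\phi_k\in Q\cap L^\infty .$$
Then $\|\psi-\phi_0\|\leq\delta$, and $|\nabla_A\psi|$ is bounded by the deterministic function $g:=|\nabla_A\phi_0|+\sum r_k|\nabla_A\phi_k|\in L^2$. We show that $\psi$ is almost surely cyclic.

Fix $k\geq1$ and $\varepsilon>0$. By \eqref{eq:product}, the functions
$$h_\varepsilon:=\frac{\bar\psi\phi_k}{|\psi|^2+\varepsilon},\qquad\rho_\varepsilon:=\frac{|\psi|^2}{|\psi|^2+\varepsilon}$$
belong to $H^1\cap L^\infty$. Moreover $h_\varepsilon\psi=\rho_\varepsilon\phi_k$, and
$$\|\rho_\varepsilon\phi_k\|_Q\leq\|\phi_k\|_Q+\|\phi_k\nabla\rho_\varepsilon\|,\qquad|\nabla\rho_\varepsilon|\leq\frac{2\varepsilon|\psi|\,g}{(|\psi|^2+\varepsilon)^2}.$$
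Let $x$ satisfy $\phi_k(x)\neq0$. Conditioning on the $z_j$ with $j\neq k$, we see that the law of $\psi(x)$ has a density on $\C$ bounded by $(\pi r_k^2|\phi_k(x)|^2)^{-1}$. Hence, almost surely, $\psi\neq0$ a.e.\ on $\{\phi_k\neq0\}$, so that $\rho_\varepsilon\phi_k\to\phi_k$ in $L^2$. The same bound gives
$$\mathbb E\,\|\phi_k\nabla\rho_\varepsilon\|^2\leq\frac{4\|g\|^2}{\pi r_k^2}\int_{\R^2}\frac{\varepsilon^2|y|^2}{(|y|^2+\varepsilon)^4}\,dy .$$
The last integral is finite and, by scaling, independent of $\varepsilon$. By Fatou's lemma, almost surely a subsequence of $(h_{1/n}\psi)_n$ is bounded in $Q$. It then converges weakly in $Q$ to $\phi_k$. Almost surely this holds for all $k$. Since the weak and strong closures of a subspace coincide, $\psi$ is then cyclic.
\end{proof}

\subsection{Conclusion}
Clearly (a) implies (b). By Lemma~\ref{lem:invariant}, the probability of an invariant set is constant along every controlled trajectory, so (b) implies (c). Suppose now that (c) holds and (a) fails. Let $F$ be given by Proposition~\ref{prop:barrier}.

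\step{Step 1: We prove that, for every $\psi\in L^2$, $F'(\psi)=f\psi$ for some $f\in\cI$ with $\|f\|_\infty\leq L$.}
Let first $\psi$ be cyclic, and write $F'(\psi)=f\psi$ as in Item 2 of Proposition~\ref{prop:barrier}. By Item 1, the curve $\phi_t=e^{itf}\psi$ solves $\dot\phi_t=iF'(\phi_t)$. Item 3 and Lemma~\ref{lem:energy} give
$$q(e^{itf}\psi)\leq q(\psi)+2t,\qquad\forall t\geq0 .$$
So $\|\nabla_A(e^{itf}\psi)\|=O(\sqrt t)$, and Lemma~\ref{lem:rigidity} applies. Together with Lemma~\ref{lem:calculus}.2, it shows that
\begin{equation}\label{eq:commute}
e^{itf}\phi\in Q\quad\text{and}\quad\nabla_A(e^{itf}\phi)=e^{itf}\nabla_A\phi,\qquad\forall t\geq0,
\end{equation}
for every $\phi=h\psi$ with $h\in H^1\cap L^\infty$. Multiplication by $e^{itf}$ is thus isometric for $\|\cdot\|_Q$ on a dense subspace, and \eqref{eq:commute} extends to all $\phi\in Q$. Since $(e^{itf}-1)/(it)\to f$ uniformly as $t\to0^+$, we obtain $f\in\cI$.

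For a general $\psi$, take cyclic states $\phi_n\to\psi$ in $L^2$, and write $F'(\phi_n)=f_n\phi_n$ as above. A subsequence of $(f_n)$ has a weak-$*$ limit $f$. Then $F'(\psi)=f\psi$, and $f\in\cI$ by Lemma~\ref{lem:invariant}.3.

\step{Step 2: We prove that $F(\psi_0)=F(\psi_1)$.}
Consider the path
$$\xi_s:=\cos(s)\,|\psi_0|+i\sin(s)\,|\psi_1|,\qquad s\in[0,\pi/2].$$
By invariance under phases, $F(\xi_0)=F(\psi_0)$ and $F(\xi_{\pi/2})=F(\psi_1)$. Writing $F'(\xi_s)=f_s\xi_s$ with $f_s\in\cI$, we find
$$\frac d{ds}F(\xi_s)=(f_s\xi_s,\dot\xi_s)=\sin(s)\cos(s)\int f_s\,\big(|\psi_1|^2-|\psi_0|^2\big).$$
The superlevel sets of $f_s$ are invariant. By (c), $f_s$ has the same law under $|\psi_0|^2dx$ and under $|\psi_1|^2dx$, so the integral vanishes. Hence $F(\psi_0)=F(\psi_1)$, which contradicts Proposition~\ref{prop:barrier}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:positive}}\label{sec:positive}

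By Theorem~\ref{thm:main}, we must verify (H1) and show that invariant sets are trivial. Fix a small open ball $O\subset M$.

\step{Step 1: We choose a gauge in $O$.}
Write $B_{jk}=\mu^+_{jk}-\mu^-_{jk}+\sigma_{jk}$ in $O$, with finite positive measures $\mu^\pm_{jk}$ and real $\sigma_{jk}\in H^{-1}(O)$. Let $v_1,\dots,v_n\in W^{1,1}(O)$ be the Green potentials of these measures. They are nonnegative and superharmonic. The equation $\Delta U_{jk}=B_{jk}$ has a solution which is the sum of an $H^1_0(O)$ function and of the difference of two of the $v_l$.

Let $g$ be a real distribution with $\Delta g={\rm div}A$ in $O$. Since $\sum_j\partial_jB_{jk}=\Delta A_k-\partial_k{\rm div}A$, the distribution $A_k-\partial_kg-\sum_j\partial_jU_{jk}$ is harmonic, hence smooth. It follows that $g\in W^{1,1}_\loc(O)$ and that
\begin{equation}\label{eq:gauge}
|A-\nabla g|\leq a+\sum_{l=1}^n|\nabla v_l|\qquad\text{for some }a\in L^2_\loc(O).
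\end{equation}

\step{Step 2: We prove {\rm(H1)}.}
A nonnegative superharmonic function $v$ satisfies the classical logarithmic estimate
$$\int\chi^2\frac{|\nabla v|^2}{(1+v)^2}\leq4\int|\nabla\chi|^2,\qquad\forall\chi\in C^\infty_c(O,\R).$$
For smooth $v$, it follows by testing $-\Delta v\geq0$ against $\chi^2/(1+v)$. The general case follows by mollification and Fatou's lemma.

Therefore $\ell:=\sum_l\log(1+v_l)\geq0$ belongs to $H^1_\loc(O)$. By \eqref{eq:gauge}, we also have $e^{-\ell}(A-\nabla g)\in L^2_\loc(O)$. For $\chi\in C^\infty_c(O,\C)$, the bounded function $\psi_\chi:=\chi e^{-\ell+ig}$ satisfies
$$\nabla_A\psi_\chi=e^{-\ell+ig}\big(\nabla\chi-\chi\nabla\ell-i\chi(A-\nabla g)\big)\in L^2 .$$
So $\psi_\chi\in\cD$. As $\ell$ is finite a.e., a function orthogonal to all the $\psi_\chi$ vanishes a.e.\ in $O$. The ball being arbitrary, (H1) holds.

\step{Step 3: We prove that $\one_E$ is a.e.\ constant if $E$ is invariant.}
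By Lemma~\ref{lem:invariant}, $\one_E\psi_\chi\in Q$. By \eqref{eq:product}, $\one_E|\psi_\chi|^2\in W^{1,1}$. Thus both $\one_Ee^{-2\ell}$ and $\ell$ belong to $W^{1,1}_\loc(O)$. On almost every chord of $O$ parallel to a coordinate axis, they agree a.e.\ with continuous real-valued functions. The same is then true of $\one_E$, which is therefore a.e.\ constant on the chord. Hence $\nabla\one_E=0$ in $O$. Since $O$ is arbitrary and $M$ is connected, $\one_E$ is a.e.\ constant. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:extensions}}\label{sec:extensions}

Enlarging $c$, we may assume $\widetilde N:=\widetilde H+2c\geq1$. Let $\widetilde q$ be its form, with domain $\widetilde Q$. The control potentials are bounded, so every Hamiltonian has domain $D(\widetilde N)$ and commutes with the indicators of invariant sets. Thus (a)$\Rightarrow$(b)$\Rightarrow$(c).

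Suppose that (a) fails. The space $D_0$ is stable under multiplication by smooth functions, and $\widetilde N=N$ on it. It is dense in $Q$: each $\phi\in\cD$ equals $\chi\phi$ for some $\chi\in C^\infty_c(\Omega)$, and $\chi D(N)\subset D_0$. In particular $Q\subset\widetilde Q$. The proof of Proposition~\ref{prop:barrier} applies with $D_0$ in place of $D_c$, and gives a function $F$ satisfying Items 1 and 2. Item 3 holds for $\widetilde N$, directly by \eqref{eq:HJ}.

\step{Step 1: We prove that multiplication by $\chi\in C^\infty_c(\Omega,\R)$ is bounded from $\widetilde Q$ to $Q$.}
Let $\psi\in D(\widetilde N)$ and $\phi\in D(N)$. Since $\chi\phi\in D_0$, formula \eqref{eq:leibniz} gives
$$\la N\phi,\chi\psi\ra=\la\phi,\chi\widetilde N\psi\ra+\la2\nabla\chi\cdot\nabla_A\phi+(\Delta\chi)\phi,\psi\ra .$$
The right side is bounded by $C\|N^{1/2}\phi\|$, so $\chi\psi\in Q$. The same holds for $(\partial_j\chi)\psi$. We can then integrate by parts, and bound the right side by $C\|\phi\|$. Hence $\chi\psi\in D(N)$. By the closed graph theorem, $\chi$ is bounded from $D(\widetilde N)$ to $D(N)$. It is also bounded on $L^2$, so by interpolation it is bounded from $D(\widetilde N^{1/2})$ to $D(N^{1/2})$.

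\step{Step 2: We prove that, for every $\psi\in L^2$, $F'(\psi)=f\psi$ for some $f\in\cI$ with $\|f\|_\infty\leq L$.}
Let $\psi\in Q$ be cyclic, with $F'(\psi)=f\psi$. Lemma~\ref{lem:energy} for $\widetilde N$, together with Step 1, gives $\|e^{itf}\chi\psi\|_Q=O(\sqrt t)$ for each $\chi\in C^\infty_c(\Omega,\R)$. By Lemma~\ref{lem:rigidity}, \eqref{eq:commute} holds for the functions $\phi=h\chi\psi$ with $h\in H^1\cap L^\infty$. Their span is dense in $Q$. We conclude as in Step 1 of the proof of Theorem~\ref{thm:main}.

Here $C^\infty_c(\Omega)\subset\cD$. For $f\in\cI$ and $\chi\in C^\infty_c(\Omega,\R)$, the product rule gives $\nabla(f\chi^2)=f\nabla(\chi^2)$. So $f$ is constant on each component of $\Omega$. If $\Omega$ is connected, it follows that $F$ is constant on $\cS$, a contradiction. This proves the last assertion of the theorem.

\step{Step 3: We prove that, if $\psi\neq0$ a.e.\ and $F'(\psi)=f\psi$, then $f$ commutes with $\widetilde N$.}
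For $g\in\cI$ and $\xi\in D(\widetilde N)$, set $\omega_g(\xi):=(ig\xi,\widetilde N\xi)$. By Lemma~\ref{lem:invariant}, $g$ preserves $D_0$ and commutes with $\widetilde N$ there. So $\la g\xi,\widetilde N\eta\ra=\la\widetilde N\xi,g\eta\ra$ for $\eta\in D_0$, and therefore
$$\omega_g(\xi+\eta)=\omega_g(\xi),\qquad\forall\eta\in D_0 .$$
Fix $\xi\in D(\widetilde N)$, and choose $\eta_n\in D_0$ with $\xi+\eta_n\to\psi$ in $L^2$. Write $F'(\xi+\eta_n)=f_n(\xi+\eta_n)$ as in Step 2. Since $\psi\neq0$ a.e., the only weak-$*$ cluster point of $(f_n)$ is $f$. By Item 3,
$$\omega_f(\xi)=\lim_n\omega_{f_n}(\xi)=\lim_n\omega_{f_n}(\xi+\eta_n)\leq1 .$$
This holds for all $\xi$, so $\omega_f\leq0$ by homogeneity. Lemma~\ref{lem:energy}, with $X(\xi)=if\xi$ and $\gamma=0$, yields
\begin{equation}\label{eq:monotone}
\widetilde q(e^{itf}\xi)\leq\widetilde q(\xi),\qquad\forall\xi\in\widetilde Q,\ t\geq0 .
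\end{equation}
The function $f$ takes countably many values. By Dirichlet's approximation theorem, there are $t_n\to\infty$ with $e^{it_nf}\to1$ a.e. Then $e^{i(t_n-t)f}\xi\to e^{-itf}\xi$ in $L^2$. By lower semicontinuity of $\widetilde q$, \eqref{eq:monotone} also holds for negative times. So the group $e^{itf}$ preserves $\widetilde q$, and $f$ commutes with $\widetilde N$.

\step{Step 4: Conclusion.}
States that are nonzero a.e.\ are dense in $L^2$, and commutation with $e^{-it\widetilde H}$ is preserved by weak-$*$ limits. Hence, for every $\psi\in L^2$, we have $F'(\psi)=f\psi$ with a real bounded $f$ that commutes with $e^{-it\widetilde H}$. The indicators of its superlevel sets are spectral projections of $f$, so these sets are invariant. If (c) held, Step 2 of the proof of Theorem~\ref{thm:main} would give $F(\psi_0)=F(\psi_1)$, which is false. Thus (c) implies (a). \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
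\end{document}
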